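# A short analysis of outward rotations, with applications to MAX CUT and MAX NAE-{3}-SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of Zwick's performance guarantee for MAX CUT with outward rotations. It covers all graphs with non-negative weights and all relative sizes of the maximum cut. The rotation angle is defined by two transcendental equations. Each equation yields one elementary inequality, and the guarantee follows from these two inequalities. Away from two degenerate endpoints, we show that the equations have a unique solution, and we give it in explicit parametric form. We also give a brief proof of Zwick's guarantee for MAX NAE-{3}-SAT, in which, as in the original statement, a solution of the defining equations is assumed.

## 1 Introduction

The MAX CUT algorithm of Goemans and Williamson [GW95] solves a semidefinite relaxation and splits the resulting vectors by a random hyperplane. Its performance ratio is $\alpha\simeq0.87856$. Zwick [Zwi99] found that a better ratio is available whenever the value of the relaxation is below about 84.458% of the total edge weight. His algorithm rotates the vectors outward before splitting them, an operation used earlier, for other problems, by Nesterov [Nes98]. The main theorem of [Zwi99] gives the resulting ratio in terms of two implicitly defined functions. Its proof, and the proofs of the two lemmas that accompany it, were deferred to a full version.

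Several later works are close to ours. Alon, Sudakov and Zwick [ASZ02] showed that the guarantee is tight for the algorithm. Ye [Ye01] used linear lower bounds on the probability of separating two rotated vectors in his algorithm for MAX BISECTION. Feige and Langberg [FL06] obtained better ratios from a larger family of rounding procedures. O'Donnell and Wu [OW08] found the optimal procedures by studying a game in which the adversary needs only two inner products. These improvements concern other rounding procedures. We do not know of a complete published proof of Zwick's theorem together with its lemmas.

The route suggested by these works is to find the worst distribution of inner products for each rotation angle, optimize over the angle, and then follow the optimum as the value of the relaxation varies. Our proof avoids all three steps. Zwick's first equation says that a certain line lies below the separation probability. His second equation implies that, at the point that matters, no such line for any other angle is as high. This comparison gives the uniqueness of the solution, the monotonicity of the guaranteed cut weight, and the improvement over both plain hyperplane rounding and a random cut. For existence, we write the solutions down. We use no minimax theorem, no implicit differentiation and no numerical verification.

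The tangent line bound is standard (see [GW95], [Ye01]) and is implicit in Zwick's formula. Worst cases with two inner products appear in [Zwi99], [ASZ02] and [OW08], and our uniqueness proof is the usual exchange argument for saddle points. What we believe to be new is the parametric solution, and the reduction of the rest of the analysis to a single comparison of lines.

## 2 Outward rotations

Take unit vectors $v_1,\ldots,v_n$ and an orthonormal system $u_1,\ldots,u_n$ orthogonal to all of them. An *outward rotation* by $\gamma\in[0,\pi/2]$ replaces $v_i$ by $v_i'=(\cos\gamma)v_i+(\sin\gamma)u_i$. With $c=\cos^2\gamma$, we have $v_i'\cdot v_j'=c\,(v_i\cdot v_j)$ for $i\ne j$.

A random hyperplane separates two unit vectors with probability equal to their angle divided by $\pi$ [GW95]. Put $x_{ij}=(1-v_i\cdot v_j)/2\in[0,1]$. Then $v_i'$ and $v_j'$ are separated with probability $h_c(x_{ij})$, where

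$$h_c(x)=\frac{\arccos(c(1-2x))}{\pi}=\frac12+\frac{\arcsin(c(2x-1))}{\pi}\,,\qquad h_c'(x)=\frac{2c}{\pi\sqrt{1-c^2(1-2x)^2}}\,.$$

The function $h_c$ is non-decreasing, concave on $[0,\frac12]$ and convex on $[\frac12,1]$. All three properties are strict when $c>0$. We write $\ell_{c,t}$ for the line that agrees with $h_c$ at $0$ and at $t$:

$$\ell_{c,t}(x)=\Bigl(1-\frac xt\Bigr)h_c(0)+\frac xt\,h_c(t)\,.$$

## 3 MAX CUT

### 3.1 The algorithm and its guarantee

Consider a graph with edge weights $w_{ij}\ge0$ of total weight $W>0$, and let $M$ be the weight of its maximum cut. The semidefinite relaxation maximizes $\sum_{i<j}w_{ij}x_{ij}$ over unit vectors $v_1,\ldots,v_n$. Denote its value by $Z$, and put $A=Z/W$ and $B=M/W$. Then $\frac12\le B\le A\le1$.

Let $\theta_0\simeq2.331122$ be the root of $\cos\theta+\theta\sin\theta=1$ in $(0,\pi)$. Let $t_0=(1-\cos\theta_0)/2\simeq0.84458$ and $\alpha=h_1(t_0)/t_0$. The next three statements are Zwick's, and we keep his numbering. They are proved in Sections 3.2 and 3.3.

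**Lemma 3.1** *For every $\frac12<A<t_0$, exactly one pair $(c,t)=(c(A),t(A))$ with $0\le c<1$ and $\frac12<t<1$ satisfies*

$$\frac{\arccos(c(1-2t))-\arccos c}{t}=\frac{2c}{\sqrt{1-c^2(1-2t)^2}}\,,\tag{1}$$

$$\frac{1-t/A}{\sqrt{1-c^2}}=\frac{1-2t}{\sqrt{1-c^2(1-2t)^2}}\,.\tag{2}$$

*This pair has $c>0$ and $\max\{A,\frac34\}<t<t_0$.*

In [Zwi99] the lemma is stated for the closed interval, but the endpoints need a convention. At $A=\frac12$ the equations force $c=0$ and leave $t$ free. We take $(c,t)=(0,\frac34)$; the choice of $t$ affects neither the algorithm nor its guarantee. At $A=t_0$ Zwick's algorithm does not rotate, and (2) is undefined for $c=1$. There we take $(c,t)=(1,t_0)$. Both pairs satisfy (1), the first trivially and the second by Section 3.3. For $A>t_0$ we put $c(A)=1$.

The algorithm finds an optimal solution of the relaxation, rotates it outward by $\arccos\sqrt{c(A)}$, and rounds it with a random hyperplane. As in [Zwi99], we treat the solution and the angle as exact. Let $C_{\rm ROT}$ be the weight of the cut obtained.

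For $\frac12\le A\le t_0$ write $\ell_A=\ell_{c(A),t(A)}$. In this notation Zwick's ratio is

$$\alpha_{\rm ROT}(A)=\frac{R(A)}{A}\,,\qquad\text{where}\quad R(A)=\begin{cases}\ell_A(A)&\text{if }\frac12\le A\le t_0,\\ h_1(A)&\text{if }t_0\le A\le1.\end{cases}$$

For $A\ge t_0$ this is the ratio of Goemans and Williamson. For smaller $A$ their ratio is $\alpha$, while a random cut achieves $1/(2A)$.

**Lemma 3.2** *If $\frac12\le A<t_0$ then $\alpha_{\rm ROT}(A)>\alpha$. If $\frac12<A\le t_0$ then $\alpha_{\rm ROT}(A)>1/(2A)$.*

**Theorem 3.3** *For every graph with non-negative edge weights and $W>0$,*

$$E[C_{\rm ROT}]\ \ge\ \alpha_{\rm ROT}(A)\cdot Z\ \ge\ \alpha_{\rm ROT}(B)\cdot M\,.$$

### 3.2 Two inequalities

We draw one inequality from each equation.

**Lemma 3.4** *Suppose that $0\le c\le1$ and $\frac12<t<1$ satisfy (1). Then $\ell_{c,t}\le h_c$ on $[0,1]$. If $c>0$, the only point of $[\frac12,1]$ at which equality holds is $t$.*

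**Proof:** Equation (1) says that $\ell_{c,t}$ is tangent to $h_c$ at $t$, so both claims hold on $[\frac12,1]$ by convexity. On $[0,\frac12]$ the difference $h_c-\ell_{c,t}$ is concave, and it is non-negative at both ends. $\Box$

**Lemma 3.5** *Suppose that $\frac12<A<t_0$, $0\le c<1$ and $\frac12<t<1$ satisfy (2). Then $c>0$ and $A<t$. If $0\le b\le1$ and $m$ is a line with $m\le h_b$ on $[0,1]$, then $m(A)\le\ell_{c,t}(A)$, with strict inequality when $b\ne c$.*

**Proof:** If $c=0$, then (2) gives $A=\frac12$. The right side of (2) is negative, so $A<t$. Thus $p=A/t$ and $s=2t-1$ both lie in $(0,1)$. Let $F(b)=(1-p)h_b(0)+p\,h_b(t)$. Then

$$m(A)=(1-p)m(0)+p\,m(t)\le F(b)\,,\qquad \ell_{c,t}(A)=F(c)\,.$$

For $0\le b<1$ we have

$$\pi\sqrt{1-b^2}\;F'(b)=ps\sqrt{\frac{1-b^2}{1-b^2s^2}}-(1-p)\,.$$

The right side decreases strictly in $b$, and by (2) it vanishes at $b=c$. Hence $c$ is the unique maximizer of $F$ on $[0,1]$. $\Box$

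Everything now follows, except for the existence of a solution with $\frac34<t<t_0$. That is proved independently in Section 3.3.

**Proof of Lemma 3.1 (uniqueness):** Let $(c,t)$ and $(\tilde c,\tilde t)$ be solutions, with lines $\ell$ and $\tilde\ell$. Lemmas 3.4 and 3.5 give $\ell(A)\le\tilde\ell(A)\le\ell(A)$. Neither inequality is strict, so $c=\tilde c>0$. The two lines then agree at $0$ and at $A$, and so coincide. By Lemma 3.4, $t=\tilde t$. $\Box$

**Proof of Lemma 3.2:** For $\frac12<A<t_0$ we have $0<c(A)<1$. Apply Lemma 3.5 to the line $\ell_{t_0}(x)=\alpha x$, which lies below $h_1$ by Lemma 3.4, and to the constant line $h_0=\frac12$. This gives $R(A)>\alpha A$ and $R(A)>\frac12$. At the endpoints, $R(\frac12)=\frac12>\frac\alpha2$ and $R(t_0)=h_1(t_0)>\frac12$. $\Box$

**Proof of Theorem 3.3:** We must show that $E[C_{\rm ROT}]/W\ge R(A)\ge R(B)$. The weighted mean of the $x_{ij}$ is $A$. If $A\le t_0$, Lemma 3.4 gives

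$$\frac{E[C_{\rm ROT}]}{W}=\sum_{i<j}\frac{w_{ij}}W\,h_{c(A)}(x_{ij})\ \ge\ \sum_{i<j}\frac{w_{ij}}W\,\ell_A(x_{ij})=\ell_A(A)=R(A)\,.$$

If $A>t_0$, we argue as in [GW95]. The function equal to the tangent $\ell_{t_0}$ on $[0,t_0]$ and to $h_1$ on $[t_0,1]$ is convex and lies below $h_1$. Jensen's inequality gives $E[C_{\rm ROT}]/W\ge h_1(A)=R(A)$.

The inequality $R(B)\le R(A)$ is clear if $B=A$ or $B\ge t_0$. Otherwise, since $\ell_B$ has non-negative slope,

$$R(B)=\ell_B(B)\le\ell_B(A)\le R(A)\,.$$

The last step uses $\ell_B\le h_{c(B)}$. It is Lemma 3.5 when $A<t_0$, and it follows from $h_{c(B)}(A)\le h_1(A)$ when $A\ge t_0$. $\Box$

### 3.3 Solving the equations

The equations can be solved explicitly if the numerator on the left of (1) is taken as the parameter $\theta$.

**Proof of Lemma 3.1 (existence):** For $0<\theta\le\theta_0$ let

$$P=\theta-\sin\theta,\quad Q=\sin\theta-\theta\cos\theta,\quad U=1-\cos\theta,\quad V=\cos\theta+\theta\sin\theta-1\,.$$

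By the convexity of $\tan$, the function $\kappa(u)=\frac{\tan(u/2)}{u}=\frac{1-\cos u}{u\sin u}$ increases strictly from $\frac12$ to $\infty$ on $(0,\pi)$. It equals $1$ at $\theta_0$, and

$$P=\int_0^\theta\kappa(u)\,u\sin u\,du\,,\qquad Q=\int_0^\theta u\sin u\,du\,,\qquad\frac VU=\frac1{\kappa(\theta)}-1\,.\tag{3}$$

Thus $P,Q,U,V$ are positive, except that $V=0$ at $\theta_0$. Multiplying out shows that $e^{i\theta}(U-iP)=V+iQ$. We may therefore write

$$U+iP=re^{i\psi},\qquad V+iQ=re^{i\varphi},\qquad\text{with } r>0,\quad 0<\varphi,\psi\le\tfrac\pi2,\quad\varphi+\psi=\theta\,.$$

Put $s=P/Q$ and

$$c=\frac{Q}{\sqrt{P^2+U^2}}\,,\qquad t=\frac{1+s}2=\frac{\theta U}{2Q}\,,\qquad A=\frac{t}{1+sV/U}\,.\tag{4}$$

Then $c=\sin\varphi$ and $cs=\sin\psi$, so $\sqrt{1-c^2}=V/r$ and $\sqrt{1-c^2s^2}=U/r$. Equation (1) becomes $\theta/t=2Q/U$. For $\theta<\theta_0$ we have $c<1$, and equation (2) becomes $(t/A-1)/V=s/U$. Both hold by (4).

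It remains to see which values are attained. At $\theta=\theta_0$ we have $\varphi=\frac\pi2$ and $s=\sin\psi=-\cos\theta_0$, so $c=1$ and $A=t=t_0$. By (3), $s$ is the mean of the increasing function $\kappa$ over $(0,\theta]$ with weight $u\sin u$. Hence $s$ increases strictly with $\theta$ and tends to $\frac12$ as $\theta\to0$. It follows that $\frac34<t<t_0$ for $0<\theta<\theta_0$.

Finally, (3) gives $V/U\to1$ as $\theta\to0$, so $A\to\frac{3/4}{3/2}=\frac12$. By continuity, $A$ takes every value in $(\frac12,t_0)$. $\Box$

As an example, $\theta=\frac\pi2$ gives $t=\frac\pi4$ and the line $\frac1\pi\bigl(\arctan(\frac\pi2-1)+2x\bigr)$. By Lemma 3.5, its value at $x=0.6$ is a lower bound on $R(0.6)$. This value is about $0.547$, the figure quoted in [Zwi99] for graphs whose maximum cut contains 60% of the edges.

## 4 MAX NAE-{3}-SAT

This section is independent of Section 3. The input is a collection of clauses with non-negative weights, each made of three distinct literals. A clause is satisfied when its literals do not all receive the same value.

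The relaxation in [Zwi99] gives each literal a unit vector, with opposite vectors for opposite literals. Let $x,y,z\in[0,1]$ be the values of $(1-v_i\cdot v_j)/2$ on the three pairs of literals in a clause. The relaxation requires $x+y+z\le2$ and credits the clause with $(x+y+z)/2$ times its weight.

Zwick defines the rotation angle $\gamma$ and the ratio $\beta$ by three equations that involve an auxiliary angle $\theta$. With $c=\cos^2\gamma$ and $t=(1-\cos\theta)/2$, they read

$$h_c'(t)=\beta\,,\qquad h_c(0)+2h_c(t)=2\beta t\,,\qquad h_c(\tfrac23)=\tfrac23\beta\,.\tag{5}$$

His numerical solution has $c\simeq0.979$, $t\simeq0.872$ and $\beta\simeq0.908718$.

**Theorem 4.1 (Zwick [Zwi99])** *Suppose that $0<c<1$, $\frac23<t<1$ and $\beta$ satisfy (5). Rotate an optimal solution of the relaxation outward by $\arccos\sqrt c$ and round it with a random hyperplane. Then the expected weight of the satisfied clauses is at least $\beta$ times the value of the relaxation, and hence at least $\beta$ times the optimum.*

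The two extremal configurations in the proof were identified in [Zwi99]. Brakensiek, Huang, Potechin and Zwick [BHPZ21] give a related reduction for a larger family of rounding procedures, and obtain the slightly better ratio $\simeq0.9089$.

**Proof:** A satisfied clause has exactly two separated pairs, and an unsatisfied clause has none. A pair of value $x$ is separated with probability at least $h_c(x)$ (opposite literals are always separated). So, with $g(x)=h_c(x)-\beta x$, it suffices to show that

$$g(x)+g(y)+g(z)\ge0\qquad\text{for all }x,y,z\in[0,1]\text{ with }x+y+z\le2\,.$$

By (5), $g'(t)=g(0)+2g(t)=g(\frac23)=0$. Since $g'(x)$ is a strictly increasing function of $|x-\frac12|$, the function $g$ rises on $[0,1-t]$, falls on $[1-t,t]$ and rises on $[t,1]$. As $g(0)>0$ and $g(t)=-g(0)/2$, its minimum is $g(t)$.

Let $(x,y,z)$ minimize the sum. If some coordinate is $0$, the sum is at least $g(0)+2g(t)=0$. Otherwise all coordinates lie in $(0,t]$, since lowering a larger one to $t$ would decrease the sum. If $x+y+z<2$, each coordinate is an interior local minimum of $g$ and so equals $t$, which contradicts $3t>2$. Hence $x+y+z=2$.

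We may move a small amount from any coordinate to any other, so $g'(x)=g'(y)=g'(z)$. Any two coordinates are therefore equal or add up to $1$. The latter is impossible, as the third would then be $1>t$. Thus $x=y=z=\frac23$, and the sum is $0$. $\Box$

## 5 Concluding remarks

Lemmas 3.4 and 3.5 show that, for $\frac12<A<t_0$, the guarantee $R(A)$ is the largest value at $A$ of a line lying below one of the functions $h_b$. In particular, $R$ is convex on this interval. Formula (4) does not give the rotation angle in closed form as a function of $A$, but it reduces its computation to one equation in one unknown.

We have not addressed the results of [Zwi99] on MAX NAE-SAT and MAX SAT. They rest on a conjecture about longer clauses, for which pairwise separation probabilities no longer determine the probability of satisfaction.
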